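\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\zer}{zer}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{How often must the multipliers be updated? Complexity bounds for penalty schemes for composite monotone inclusion problems}
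\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} We study the monotone inclusion $0\in Ax+Dx+L^*BLx$, where the maximally monotone operator $B$ is accessed through its resolvents. A penalty scheme computes every multiplier afresh from a primal point, whereas a primal-dual scheme keeps updating the same multiplier. We interpolate between the two by schemes of depth $K$. Such a scheme starts each update from a nonnegative combination of earlier multipliers, and no chain of updates is longer than $K$. It may be adaptive and randomized, with unlimited memory and unlimited computation in the primal space. We prove that, on normalized problems in Hilbert space, a Kuhn--Tucker residual $\varepsilon$ costs at least $\varepsilon^{-2}(16K\log_2(3/\varepsilon))^{-10K}$ resolvent evaluations in the worst case. Hence these schemes need $\varepsilon^{-2+o(1)}$ evaluations whenever $K=o(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$, while primal-dual splitting needs $\varepsilon^{-1-o(1)}$. The threshold on $K$ is sharp up to the factor $\log\log\varepsilon^{-1}$. The lower bound concerns general monotone $B$: in convex minimization, depth one is known to suffice.

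\medskip
\textbf{Keywords:} penalty schemes, monotone inclusion problems, primal-dual splitting, product space, Tseng's algorithm, lower complexity bounds.

\medskip
MSC(2020): 47H05, 65K15, 68Q17, 90C60

\section{Introduction}\label{sec:intro}

Splitting methods have two standard ways of handling a set-valued operator composed with a linear one. We compare them on the problem
\begin{equation}\label{eq:problem}
0\in Ax+Dx+L^*BLx,
\end{equation}
where $A:\Hcal\rightrightarrows\Hcal$ and $B:\Gcal\rightrightarrows\Gcal$ are maximally monotone, $D$ is monotone and Lipschitz continuous, and $L:\Hcal\to\Gcal$ is linear and continuous. A finite sum $\sum_iL_i^*B_iL_i$ has this form, with $\Gcal$ a product space. The two ways are
\[
\underbrace{v_t=J_{\sigma_tB^{-1}}(\sigma_tLx_t)}_{\text{penalty}}
\qquad\text{and}\qquad
\underbrace{v_t=J_{\sigma_tB^{-1}}(v_{t-1}+\sigma_tLx_t)}_{\text{multiplier update}}.
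\]
If $B$ is the normal cone of a closed convex set $Q$, the first formula gives $L^*v_t=\sigma_tL^*(Lx_t-P_QLx_t)$, the gradient of a quadratic penalty. In general it evaluates a Yosida approximation of $B$. Its attraction is that nothing in $\Gcal$, which may be much larger than $\Hcal$, has to be carried from one step to the next.

Our starting point is the paper of Tongnoi \cite{Tongnoi}, which builds on \cite{ACP,BC1,BC2} and uses both devices side by side. There the constraint is penalized, while each term $L_i^*B_iL_i$ receives a multiplier through the product space construction of \cite{BAC,CP}. This suggests the question whether the multipliers are really needed. Could a better penalty scheme, with any extrapolation from the past, treat these terms as efficiently? If not, would a few multiplier updates after each penalty step repair it? The closest earlier results are the following.
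\begin{itemize}
\item In convex minimization, multipliers are not needed. Smoothing combined with acceleration attains the rate of primal-dual methods up to a logarithm \cite{Nesterov05,BH}.
\item For fixed point iterations that evaluate each resolvent once per step, the minimal lifting theorems of Ryu \cite{Ryu} and of Malitsky and Tam \cite{MT} bound the number of stored vectors from below. See \cite{ABT,XZ} for composite problems. These results do not concern rates, and they do not cover schemes whose parameters vary.
\item The oracle lower bounds of \cite{OX,PR} are of order $\varepsilon^{-1}$ and apply to primal-dual methods as well. The bound of \cite{PR} also limits what can be done with one fixed Yosida approximation used as a black box. It does not apply when the smoothing parameter may be varied or a multiplier may be reused.
\end{itemize}

We measure the reuse of multipliers by the \emph{depth} of a scheme, the length of its longest chain of updates. Each update may start from any nonnegative combination of earlier multipliers, and the primal points are arbitrary. Let $N_K(\varepsilon)$ be the worst-case number of resolvent evaluations that the best such scheme of depth $K$ needs to reach the Kuhn--Tucker residual $\varepsilon\in(0,1)$ on normalized problems. Precise definitions are in Section \ref{sec:lower}. We prove that, for every $\eta\in(0,1)$,
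\begin{equation}\label{eq:main}
\frac{\varepsilon^{-2}}{(16K\log_2(3/\varepsilon))^{10K}}\ \le\ N_K(\varepsilon)\ \le\ C_\eta\left(e^{-c_\eta K}\varepsilon^{-2}+\varepsilon^{-1-\eta}\right)\log\frac3\varepsilon .
\end{equation}
Without a bound on the depth, $O(\varepsilon^{-1}\log(3/\varepsilon))$ evaluations suffice. So penalty schemes are quadratically slower than primal-dual splitting, up to logarithms, and no fixed number of these multiplier updates changes the exponent $2$. The exponent first drops at a depth between the orders $\log\varepsilon^{-1}/\log\log\varepsilon^{-1}$ and $\log\varepsilon^{-1}$.

The lower bound in \eqref{eq:main} is our main result, and it is proved in Section \ref{sec:lower}. To our knowledge it is new even for $K=1$. Section \ref{sec:sum} transfers it to the sum of two operators, for deterministic schemes that observe only the sum of the multipliers. Section \ref{sec:upper} proves the upper bound, whose role is to show that the dependence on $K$ is nearly right. Section \ref{sec:convex} contrasts the result with convex minimization and states what remains open.

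\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are real, and we use the terminology of \cite{BCbook}. The resolvent of $A$ is $J_A=(\Id+A)^{-1}$. By Minty's theorem, a monotone operator $A$ is maximally monotone if and only if $\Id+A$ is surjective. In that case $J_A$ and $\Id-J_A$ are single-valued, monotone and nonexpansive, and $J_{\sigma A}x$ is continuous in $(\sigma,x)$ for $\sigma>0$.

We need one existence theorem \cite[Chapter I, Section 4]{KS}. Let $\Omega\ni0$ be a closed convex subset of a Euclidean space, and let $T$ be continuous on $\Omega$ with $\inner{Tu-T0}{u}/\|u\|\to+\infty$ as $\|u\|\to+\infty$ in $\Omega$. Then some $u\in\Omega$ satisfies $\inner{Tu}{u'-u}\ge0$ for all $u'\in\Omega$.

The first lemma is the standard estimate for Tseng's algorithm \cite{Tseng}. It is used only for upper bounds.

\begin{lemma}\label{lem:tseng}
Let $A$ be maximally monotone and $1$-strongly monotone, let $G$ be monotone and $\lambda$-Lipschitz continuous with $\lambda\ge1$, and let $x^*$ be the zero of $A+G$. With $s=1/(2\lambda)$, set $y_i=J_{sA}(x_i-sGx_i)$ and $x_{i+1}=y_i+s(Gx_i-Gy_i)$. Then $w_i=(x_i-x_{i+1})/s$ belongs to $(A+G)y_i$ and
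\[
\|w_i\|\le4\lambda\left(1-\tfrac{3}{8\lambda}\right)^{i/2}\|x_0-x^*\|.
\]
\end{lemma}

\begin{proof}
The inclusion follows from the definition of $y_i$. Since $\|x_{i+1}-y_i\|\le\frac12\|x_i-y_i\|$,
\begin{align*}
\|x_{i+1}-x^*\|^2&=\|x_i-x^*\|^2-2s\inner{w_i}{y_i-x^*}+\|x_{i+1}-y_i\|^2-\|x_i-y_i\|^2\\
&\le\|x_i-x^*\|^2-\tfrac1\lambda\|y_i-x^*\|^2-\tfrac34\|x_i-y_i\|^2\le\left(1-\tfrac3{8\lambda}\right)\|x_i-x^*\|^2.
\end{align*}
The same estimate gives $\|w_i\|\le3\lambda\|x_i-y_i\|\le4\lambda\|x_i-x^*\|$.
\end{proof}

Inequalities between vectors of $\Rbb^n$ are coordinatewise, $d_+$ is the positive part of $d$, and $\one=(1,\dots,1)$. Let $n\ge2$ be a power of two and $h=1+\log_2n$. The \emph{dyadic intervals} are $\{1,\dots,n\}$ and the sets obtained from it by repeated halving, down to singletons. Each index lies in exactly $h$ of them. Let $H_{ij}$ be $1/h$ times the number of dyadic intervals that contain both $i$ and $j$. Then $0<H_{ij}\le1=H_{jj}$, and with $s(I)=\sum_{i\in I}s_i$,
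\[
\|s\|_H^2:=\inner{Hs}{s}=\frac1h\sum_{I\text{ dyadic}}s(I)^2.
\]
The dual norm $\|\cdot\|_*$ comes from the inner product $\inner{p}{q}_*=\inner{H^{-1}p}{q}$. We define a second matrix by
\[
M_{ji}=2\quad(j>i),\qquad M_{jj}=1,\qquad M_{ji}=2H_{ji}-2\quad(j<i).
\]
The next lemma rests on the Rademacher--Menshov decomposition of a triangular matrix into dyadic blocks (compare \cite{KP}).

\begin{lemma}\label{lem:dyadic}
The following statements hold.
\begin{enumerate}
\item[(i)] $\inner{Ms}{s}=\|s\|_H^2$, $\|Ms\|_*\le3h\|s\|_H$ and $\|\one\|_*\le\sqrt h$.
\item[(ii)] If $s\ge0$, then $(Ms)_{j+1}\ge(Ms)_j+s_j$ for $j<n$.
\item[(iii)] If $d$ and $d'$ have nonincreasing coordinates, then $\|d_+-d'_+\|_*\le h\|d-d'\|_*$.
\item[(iv)] If $b$ has nonincreasing coordinates in $[0,1]$, then $\|b\|_*\le h^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix $\Sigma=M-H$ is skew, with $\Sigma_{ji}=2-H_{ji}$ for $j>i$. Each pair $i<j$ lies in $I^-\times I^+$ for exactly one dyadic interval $I$ with halves $I^-,I^+$. On this block $H_{ji}$ is a constant $H_I\in(0,1]$. By the Cauchy--Schwarz inequality,
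\[
\inner{\Sigma s}{s'}=\sum_I(2-H_I)\left[s(I^-)s'(I^+)-s(I^+)s'(I^-)\right]\le2h\|s\|_H\|s'\|_H.
\]
This gives the first two claims. The third follows from $\inner{\one}{s}^2\le h\|s\|_H^2$.

(ii) For $j<i$, an interval containing $j$ and $i$ contains $j+1$. Hence every column of $M$ is nondecreasing. Moreover $M_{j+1,j}-M_{jj}=1$.

(iii) Let $\Pi_t$ set all coordinates after the $t$-th to zero. At most $h-1$ dyadic intervals $I$ meet both $[1,t]$ and its complement. For each of them, $I\cap[1,t]$ is a disjoint union of at most $h$ dyadic intervals, so $s(I\cap[1,t])^2\le h^2\|s\|_H^2$. Thus
\[
\|\Pi_ts\|_H^2\le(1+h(h-1))\|s\|_H^2\le h^2\|s\|_H^2,
\]
and by duality $\|\Pi_tp\|_*\le h\|p\|_*$. For $\tau\in[0,1]$, the positive coordinates of $d'+\tau(d-d')$ form an initial segment $\{1,\dots,t(\tau)\}$. Therefore $d_+-d'_+=\int_0^1\Pi_{t(\tau)}(d-d')\,d\tau$, which proves the claim.

(iv) The vector $b$ is a convex combination of the vectors $\Pi_t\one$, $0\le t\le n$.
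\end{proof}

\section{Penalty schemes of bounded depth}\label{sec:lower}

We work with the following normalized form of \eqref{eq:problem}.

\medskip
\noindent\textbf{Problem 1:} Let $A:\Hcal\rightrightarrows\Hcal$ and $B:\Gcal\rightrightarrows\Gcal$ be maximally monotone, $D:\Hcal\to\Hcal$ monotone and $\nu$-Lipschitz continuous, and $L:\Hcal\to\Gcal$ linear, with $\nu+\|L\|\le1$. Suppose that the Kuhn--Tucker operator
\[
\Mcal(x,v)=(Ax+Dx+L^*v)\times(B^{-1}v-Lx)
\]
has a zero of norm at most $1$. Given $\varepsilon\in(0,1)$, find $x\in\Hcal$ such that
\[
\res(x):=\inf\{\|w\|:\ v\in\Gcal,\ w\in\Mcal(x,v)\}\le\varepsilon.
\]

The operator $\Mcal$ is maximally monotone \cite{CP}. Only the primal point has to be returned, and the residual is measured with the best possible multiplier. We consider all schemes of the following form.

\begin{tcolorbox}[colback=white]
\textbf{Algorithm 1}:
\[
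\begin{aligned}
\text{For }t=1,\dots,N:\quad&\text{choose }x_t\in\Hcal,\ \sigma_t>0\text{ and }\alpha_{t,s}\ge0\ (s<t);\\
&v_t=J_{\sigma_tB^{-1}}\Big(\sum_{s<t}\alpha_{t,s}v_s+\sigma_tLx_t\Big).\\
\text{Output}:\quad&\text{choose }x_{N+1}\in\Hcal.
\end{aligned}
\]
\end{tcolorbox}

\noindent Each choice is an arbitrary measurable function of the multipliers computed so far and of a random seed. It may depend on the spaces and on $A$, $D$ and $L$ in any way, but not otherwise on $B$. The \emph{depth} of $v_t$ is
\[
l_t=1+\max\{l_s:\ s<t,\ \alpha_{t,s}>0\},\qquad\max\emptyset:=0.
\]
The scheme has \emph{depth $K$} if its rules always give $l_t\le K$. We let $N_K(\varepsilon)$ be the least $N\ge1$ with the following property: for all spaces and all $A,D,L$ as above, some scheme of depth $K$ with $N$ evaluations solves Problem 1 with probability at least $1/2$ for every admissible $B$.

\begin{remark}\label{rem:model}\
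\begin{enumerate}
\item Depth one covers every method that sees $B$ only through Yosida approximations at points $Lx$, with any rule for the parameters. The quadratic penalization of linear constraints in \cite{Tongnoi} is of this kind.
\item The dual steps of the unrelaxed Chambolle--Pock method \cite{ChP}, of Tseng's algorithm in the product space \cite{BAC}, and of its version with extrapolation from the past \cite{Tongnoi} have the above form when the multiplier starts at zero. Indeed, their correction terms lie in the range of $L$. An outer method that calls one of them for at most $K$ steps at a time, always from a zero multiplier, has depth $K$.
\item Damping, anchoring and averaging of multipliers are allowed. Negative coefficients $\alpha_{t,s}$, as in over-relaxation or inertia on the multipliers, are not.
\end{enumerate}
\end{remark}

We now construct a hard operator. Fix $K\ge1$ and a power of two $n\ge2$, and put
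\[
\kappa=\frac1{8(K+1)},\qquad\beta=\frac1{64h^4(K+1)^4},\qquad\Lambda=\frac2{\beta\kappa},\qquad\delta=\frac1{6n},
\]
\[
W_k=\Lambda^{K+1-k}\quad(1\le k\le K+1),\qquad\rho=2Kh^{3/2}\sqrt{W_1},\qquad b_j=1-2\delta j\quad(1\le j\le n).
\]
Let $\Pcal$ be the space of families $p=(p^{a,k})_{1\le k\le a\le K}$ of vectors in $\Rbb^n$, with inner product $\sum_{a,k}W_k\inner{p^{a,k}}{q^{a,k}}_*$. We take
\[
\Gcal=\Hcal\times\Pcal,\qquad Lx=(x,0).
\]
Let $e_1,\dots,e_n\in\Hcal$ be orthonormal vectors, to be chosen later, and let $Es=\sum_js_je_j$.

For $u=(u^1,\dots,u^{K+1})$ with all $u^a\in\Rbb^n_+$, write $\bar u=\sum_au^a$ and $U_a=\inner{\one}{u^a}$. Let $(Ss)_j=s_j+2\sum_{i>j}s_i$, so that $\inner{Ss}{s}=\inner{\one}{s}^2$ and $0\le Su^a\le2U_a\one$. Define
\begin{align*}
F^a(u)&=M\bar u-b+\kappa\sum_{a'<a}(8a'+1)U_{a'}\one+4a\kappa Su^a\qquad(1\le a\le K+1),\\
d(u)&=b-M\bar u-\kappa\sum_{a\le K}(8a+1)U_a\one.
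\end{align*}
Note that $\kappa(8a+1)\le1$ for $a\le K$ and that $F^{K+1}=-d+\frac12Su^{K+1}$. Lemma \ref{lem:dyadic}(ii) gives
\begin{equation}\label{eq:drop}
d_{j+1}\le d_j-\bar u_j-2\delta\qquad(j<n).
\end{equation}

Let $\Omega$ be a face of the orthant $(\Rbb^n_+)^{K+1}$, obtained by requiring some coordinates to vanish. We define $R_\Omega:\Gcal\rightrightarrows\Gcal$ by letting $(y,q)\in R_\Omega(f,p)$ if and only if there is $u\in\Omega$ with
\begin{gather}
f=-Eu^{K+1},\qquad W_kq^{a,k}=\beta\left(p^{a,k}-2d(u)_+\right)-Hu^a\quad(k\le a\le K),\label{eq:R1}\\
\sum_{a=1}^{K+1}\inner{F^a(u)+\pi^a}{\hat u^a-u^a}\ge0\quad\forall\hat u\in\Omega,\label{eq:R2}
\end{gather}
where $\pi^a=\sum_{k\le a}p^{a,k}$ for $a\le K$ and $\pi^{K+1}=E^*y$. Condition \eqref{eq:R2} says that $F^a+\pi^a$ is nonnegative in the coordinates left free by $\Omega$ and is orthogonal to $u^a$. We write $R$ when $\Omega$ is the whole orthant. Up to scaling, $R$ will be $B^{-1}$.

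The construction has a simple reading. The vector $d$ is a demand at the positions $1,\dots,n$, and $u^a$ is the amount provided by supplier $a$ at the prices $\pi^a$. Only the last supplier reveals the vectors $e_j$. A long step $\sigma$ reveals at most one new vector, because supply at the first unknown position removes the demand behind it. In a short step, one of the other suppliers removes that demand, provided its prices at the unknown positions are still zero. Either step may spoil the prices of one more supplier, but the weights $W_k$ protect the remaining ones.

Three lemmas make this precise.

\begin{lemma}\label{lem:max}
For every face $\Omega$, the operator $R_\Omega$ is maximally monotone.
\end{lemma}

\begin{proof}
Let $q(u,p)$ be given by \eqref{eq:R1} and consider
\[
\Tcal(u,p)=\left(F^1+\pi^1,\dots,F^K+\pi^K,F^{K+1};\ q(u,p)\right).
\]
We write $\Delta$ for the difference between the values at two points of $\Omega\times\Pcal$. Since $\inner{Hu^a}{p^{a,k}}_*=\inner{u^a}{p^{a,k}}$, the terms containing $\pi^a$ cancel those containing $Hu^a$. Hence
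\begin{equation}\label{eq:pairing}
\inner{\Delta\Tcal}{\Delta(u,p)}=\sum_a\inner{\Delta F^a}{\Delta u^a}+\beta\sum_{a,k}\inner{\Delta p^{a,k}-2\Delta d_+}{\Delta p^{a,k}}_*.
\end{equation}
Put $\xi_a=\Delta U_a$ and $T_a=\sum_{a'\ge a}\xi_{a'}$. Then $\|\xi\|^2\le4\sum_aT_a^2$, and the first sum in \eqref{eq:pairing} equals
\begin{align*}
&\|\Delta\bar u\|_H^2+\kappa\Big[\sum_a4a\xi_a^2+\sum_{a<a'}(8a+1)\xi_a\xi_{a'}\Big]\\
&\qquad=\|\Delta\bar u\|_H^2+\kappa\Big[4\sum_aT_a^2+\tfrac12T_1^2-\tfrac12\|\xi\|^2\Big]\ \ge\ \|\Delta\bar u\|_H^2+\tfrac\kappa2\|\xi\|^2.
\end{align*}
The second term in \eqref{eq:pairing} is at least $-\beta K^2\|\Delta d_+\|_*^2$. By \eqref{eq:drop} and Lemma \ref{lem:dyadic}(i),(iii),
\[
\|\Delta d_+\|_*^2\le h^2\left(3h\|\Delta\bar u\|_H+\sqrt{hK}\,\|\xi\|\right)^2\le18h^4\|\Delta\bar u\|_H^2+2h^3K\|\xi\|^2.
\]
Since $18\beta K^2h^4\le1$ and $2\beta K^3h^3\le\kappa/4$, we obtain
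\begin{equation}\label{eq:mono}
\inner{\Delta\Tcal}{\Delta(u,p)}\ge\frac\kappa4\sum_a(\Delta U_a)^2.
\end{equation}
For two points in the graph of $R_\Omega$, adding the inequalities \eqref{eq:R2} gives $\sum_a\inner{\Delta F^a+\Delta\pi^a}{\Delta u^a}\le0$. As $\inner{\Delta f}{\Delta y}=-\inner{\Delta u^{K+1}}{\Delta\pi^{K+1}}$, this yields
\[
\inner{\Delta f}{\Delta y}+\inner{\Delta p}{\Delta q}\ge\inner{\Delta\Tcal}{\Delta(u,p)}\ge0.
\]
So $R_\Omega$ is monotone.

To solve $(f^0,p^0)\in(\Id+R_\Omega)(f,p)$, substitute $y=f^0+Eu^{K+1}$ and $q=p^0-p$. The result is the variational inequality on $\Omega\times\Pcal$ for the continuous map
\[
\Tcal(u,p)+\left(0,\dots,0,u^{K+1}+E^*f^0;\ p-p^0\right).
\]
This map is coercive by \eqref{eq:mono}, because $U_a\ge\|u^a\|$ on $\Omega$. So a solution exists, and Minty's theorem applies.
\end{proof}

For $1\le l\le K$ and $1\le t<n$, let $R_{l,t}$ be the operator associated with the face
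\[
u^a=0\quad(l<a\le K),\qquad u^{K+1}_j=0\quad(j>t).
\]
It depends on $e_1,\dots,e_t$ but not on $e_{t+1},\dots,e_n$. For $0\le l\le K$ and $0\le t<n$, let $\Ccal_{l,t}$ be the set of all $(f,p)\in\Gcal$ such that
\begin{itemize}
\item $f\in\operatorname{span}\{e_1,\dots,e_t\}$, and
\item there are $c^1,\dots,c^K\in\Rbb^n_+$, vanishing after the $t$-th coordinate, with $p^{a,k}=c^k$ whenever $a>l$ and $k\le a$.
\end{itemize}
These sets are convex cones that contain $0$, and they increase with $l$ and with $t$. The next lemma is the core of the argument.

\begin{lemma}\label{lem:step}
Let $1\le l\le K$, $1\le t<n$, $\sigma>0$ and $v^0\in\Ccal_{l-1,t-1}$. Let $x\in\Hcal$ satisfy $|\inner{x}{e_j}|\le\delta$ for $t\le j\le n$. Then
\[
J_{\sigma R}(v^0+\sigma Lx)=J_{\sigma R_{l,t}}(v^0+\sigma Lx)\in\Ccal_{l,t}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=1/\sigma$ and $v^0=(f^0,p^0)$, and let $c^k$ be the vectors associated with $v^0$. Let $(f,p)=J_{\sigma R_{l,t}}(v^0+\sigma Lx)$. Then \eqref{eq:R1} and \eqref{eq:R2} hold on the face of $R_{l,t}$ for some $u$, with
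\[
y=x+\gamma(f^0-f),\qquad q=\gamma(p^0-p).
\]
In particular,
\begin{equation}\label{eq:price}
\pi^{K+1}_j=\inner{x}{e_j}+\gamma u^{K+1}_j\qquad(j\ge t).
\end{equation}
For $l\le a\le K$, equation \eqref{eq:R1} gives
\begin{equation}\label{eq:p}
p^{a,k}=\bar c^k+\frac{Hu^a}{\beta+\gamma W_k},\qquad\text{where}\quad\bar c^k:=\frac{2\beta d_++\gamma W_kc^k}{\beta+\gamma W_k}\ge0.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
d_{t+1}\le-\delta\qquad\text{and}\qquad d\le\sum_{k\le a}\bar c^k\quad(l<a\le K).
\end{equation}

\emph{Case 1: $\gamma W_{l+1}\le\beta$.} Then $\gamma\le\frac12$. The coordinate $u^{K+1}_t$ is free, and $(Su^{K+1})_t=u_t^{K+1}$. By \eqref{eq:price},
\[
0\le F^{K+1}_t+\pi_t^{K+1}\le-d_t+u^{K+1}_t+\delta.
\]
Together with \eqref{eq:drop}, this gives $d_{t+1}\le-\delta$. If $l<K$, then \eqref{eq:p} shows that $\bar c^{l+1}\ge d_+$, which gives the second part of \eqref{eq:claim}.

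\emph{Case 2: $\gamma W_{l+1}>\beta$.} Then
\[
\chi:=\sum_{k\le l}\frac1{\beta+\gamma W_k}\le\frac2{\gamma W_l}\le\frac2{\beta\Lambda}=\kappa.
\]
The entries of $H$ are at most $1$, so $\pi^l\le\sum_{k\le l}\bar c^k+\kappa U_l\one$. Since $u^a=0$ for $l<a\le K$,
\[
F^l=-d-\kappa(8l+1)U_l\one+4l\kappa Su^l\le-d-\kappa U_l\one.
\]
All coordinates of $u^l$ are free, so $F^l+\pi^l\ge0$. It follows that $d\le\sum_{k\le l}\bar c^k$, which gives the second part of \eqref{eq:claim}. As $c^k_t=0$, the $t$-th coordinate of this inequality reads $d_t\le2\beta\chi(d_t)_+$. Since $2\beta\chi<1$, we get $d_t\le0$, and \eqref{eq:drop} gives $d_{t+1}\le-\delta$.

Thus \eqref{eq:claim} holds in both cases. We now check the coordinates that the face fixes at zero. For $l<a\le K$ we have $F^a+\pi^a=-d+\sum_{k\le a}\bar c^k\ge0$. For $j>t$ we have $d_j\le-\delta$, so $F^{K+1}_j+\pi^{K+1}_j=-d_j+\inner{x}{e_j}\ge0$. Hence \eqref{eq:R2} holds on the whole orthant, and $(f,p)=J_{\sigma R}(v^0+\sigma Lx)$.

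Finally, $f\in\operatorname{span}\{e_1,\dots,e_t\}$ and $p^{a,k}=\bar c^k$ for $a>l$. The vectors $\bar c^k$ are nonnegative and vanish after the $t$-th coordinate, because $d_+$ and $c^k$ do. So $(f,p)\in\Ccal_{l,t}$.
\end{proof}

The last lemma provides a solution and shows that every approximate solution involves all the vectors $e_j$.

\begin{lemma}\label{lem:sol}
\begin{enumerate}
\item[(i)] There are $x^*\in\Hcal$ and $v^*\in\Gcal$ with $Lx^*\in Rv^*$, $L^*v^*=0$, $\|x^*\|\le\sqrt n$ and $\|v^*\|\le\rho$.
\item[(ii)] If $(y,q)\in R(f,p)$, then $\inner{y}{e_j}\ge\frac23-3\sqrt n\,\|f\|-3\rho\|q\|$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $u=0$, $p^{a,k}=2b$, $y=x^*=Eb$ and $v^*=(0,p)$. Then $d=b>0$ and $q=0$. Moreover $F^a+\pi^a=(2a-1)b\ge0$ for $a\le K$, and $F^{K+1}+\pi^{K+1}=0$. Lemma \ref{lem:dyadic}(iv) gives $\|p\|^2\le4K^2W_1h^3=\rho^2$.

(ii) Let $u$ satisfy \eqref{eq:R1} and \eqref{eq:R2}. Put $U=\sum_{a\le K}U_a$ and $X^2=\sum_{a\le K}\|u^a\|_H^2$, so that $U\le\sqrt{Kh}\,X$. For $a\le K$ we have $-F^a\le d+U\one$, and therefore
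\[
\inner{u^a}{\pi^a}=-\inner{u^a}{F^a}\le\inner{u^a}{d_+}+U_aU.
\]
Summing the second equation of \eqref{eq:R1} over $k\le a$ and pairing it with $u^a$, we find
\[
a\|u^a\|_H^2=\beta\inner{u^a}{\pi^a-2ad_+}-\sum_{k\le a}W_k\inner{u^a}{q^{a,k}}\le\beta U_aU+\sum_{k\le a}W_k\|u^a\|_H\|q^{a,k}\|_*.
\]
Summation over $a$ gives $X^2\le\beta KhX^2+\sqrt{KW_1}\,X\|q\|$. Since $\beta Kh\le\frac12$, we obtain $U\le2K\sqrt{hW_1}\,\|q\|\le\rho\|q\|$. Also $U_{K+1}\le\sqrt n\,\|f\|$. The entries of $M$ and $S$ are at most $2$, so
\[
\inner{y}{e_j}\ge-F_j^{K+1}\ge b_j-3U-3U_{K+1}.
\]
It remains to note that $b_j\ge\frac23$.
\end{proof}

We can now state the main theorem. The vectors $e_j$ are chosen by a version of the resisting oracle argument of Nemirovski and Yudin \cite{NY}.

\begin{theorem}\label{thm:lower}
Let $K,N\ge1$ and
\[
\varepsilon_{N,K}=\frac{1}{(8K\log_2(8N))^{5K}\sqrt N}.
\]
There is a Euclidean space $\Pcal$ such that the following holds for $\Hcal=\ell^2$, $\Gcal=\ell^2\times\Pcal$, $Lx=(x,0)$ and $A=D=0$. For every scheme of the form of Algorithm 1 with depth $K$ and $N$ evaluations, there is an operator $B$ satisfying the assumptions of Problem 1 such that, with probability at least $0.99$,
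\[
\|x_{N+1}-x\|\ge\frac18\qquad\text{for every $x\in\Hcal$ with }\res(x)\le\varepsilon_{N,K}.
\]
In particular, $\res(x_{N+1})>\varepsilon_{N,K}$ with probability at least $0.99$.
\end{theorem}

\begin{proof}
Let $n$ be the power of two with $2N\le n<4N$, so that $2\le h\le\log_2(8N)$. Define $B$ by
\[
B^{-1}v=\frac1{2\sqrt n}R(2\rho v).
\]
By Lemmas \ref{lem:max} and \ref{lem:sol}(i), $B$ is maximally monotone and $\Mcal$ has a zero whose two components have norm at most $\frac12$. In the variables $\tilde x_t=2\sqrt n\,x_t$, $\tilde v_t=2\rho v_t$ and $\tilde\sigma_t=\rho\sigma_t/\sqrt n$, the evaluations read
\begin{equation}\label{eq:run}
\tilde v_t=J_{\tilde\sigma_tR}\Big(\sum_{s<t}\alpha_{t,s}\tilde v_s+\tilde\sigma_tL\tilde x_t\Big).
\end{equation}
We proceed in three steps.

\smallskip
\noindent(a) \emph{Choice of the vectors $e_j$.} Consider the auxiliary run of the scheme in which $R$ is replaced by $R_{l_t,t}$ in \eqref{eq:run}. In this run $\tilde x_t$ depends only on the seed and on $e_1,\dots,e_{t-1}$. Suppose that $e_1,\dots,e_{j-1}$ have been fixed. Then the random vectors $\tilde x_t$ with $t\le\min\{j,N+1\}$ are determined. Their coordinates in $\ell^2$ tend to zero for every seed, hence in probability. So we can take for $e_j$ a standard unit vector, different from the previous ones, such that
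\[
\mathbb P\Big(|\inner{\tilde x_t}{e_j}|>\delta\text{ for some }t\le\min\{j,N+1\}\Big)\le\frac1{100n}.
\]
This fixes $B$, independently of the seed. With probability at least $0.99$, the auxiliary run satisfies
\begin{equation}\label{eq:good}
|\inner{\tilde x_t}{e_j}|\le\delta\qquad(1\le t\le N+1,\ t\le j\le n).
\end{equation}

\smallskip
\noindent(b) \emph{The two runs agree.} Fix a seed for which \eqref{eq:good} holds. Suppose that the true and the auxiliary run agree before step $t\le N$, and that $\tilde v_s\in\Ccal_{l_s,s}$ for $s<t$. The coefficients $\alpha_{t,s}$ are nonnegative, and they vanish unless $l_s\le l_t-1$. Hence
\[
\sum_{s<t}\alpha_{t,s}\tilde v_s\in\Ccal_{l_t-1,t-1}.
\]
By Lemma \ref{lem:step}, both runs produce the same $\tilde v_t$, and it lies in $\Ccal_{l_t,t}$. By induction, \eqref{eq:good} holds for the true run.

\smallskip
\noindent(c) \emph{The error.} We have $\Lambda=2^{10}h^4(K+1)^5\le(8K)^5h^4$ and $\rho=2Kh^{3/2}\Lambda^{K/2}$. Since $h\ge2$,
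\[
72\rho\sqrt n\le288Kh^{3/2}(8K)^{5K/2}h^{2K}\sqrt N<(8Kh)^{5K}\sqrt N\le1/\varepsilon_{N,K}.
\]
Let $\res(x)\le\varepsilon_{N,K}$. Then there are $v$ and $w\in\Mcal(x,v)$ with $\|w\|\le1/(72\rho\sqrt n)$. For $(f,p)=2\rho v$, this provides $(y,q)\in R(f,p)$ with
\[
\|f\|\le2\rho\|w\|,\qquad\|(y-2\sqrt n\,x,\ q)\|\le2\sqrt n\,\|w\|.
\]
Lemma \ref{lem:sol}(ii) gives $\inner{y}{e_j}\ge\frac12$ for all $j$. On the other hand, $\inner{\tilde x_{N+1}}{e_j}\le\delta\le\frac1{12}$ for all $j>N$, and there are at least $n/2$ such indices. Therefore
\[
\|x_{N+1}-x\|\ge\frac{\|\tilde x_{N+1}-y\|}{2\sqrt n}-\|w\|\ge\frac5{24\sqrt2}-\frac1{72}>\frac18.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:lower}
For all $K\ge1$ and $\varepsilon\in(0,1)$,
\[
N_K(\varepsilon)\ge\varepsilon^{-2}\left(16K\log_2(3/\varepsilon)\right)^{-10K}.
\]
If $K=o(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$ as $\varepsilon\to0$, then $N_K(\varepsilon)\ge\varepsilon^{-2+o(1)}$.
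\end{corollary}

\begin{proof}
Let $N=N_K(\varepsilon)$. We may assume that $N\le\varepsilon^{-2}$, so that $\log_2(8N)\le2\log_2(3/\varepsilon)$. Theorem \ref{thm:lower} gives $\varepsilon>\varepsilon_{N,K}$, which proves the first claim. Under the assumption of the second claim,\[
10K\log\left(16K\log_2(3/\varepsilon)\right)=o(\log\varepsilon^{-1}).\qedhere
\]
\end{proof}

\section{The problem involving a sum of two operators}\label{sec:sum}

The lower bound does not depend on a special choice of $L$. Consider
\begin{equation}\label{eq:sum}
0\in B_1x+B_2x,
\end{equation}
which is \eqref{eq:problem} with $A=D=0$, $Lx=(x,x)$ and $B=B_1\times B_2$. Here $\|L\|=\sq2$ would only change constants, and we keep this scaling. Algorithm 1 now computes
\[
v_{t,i}=J_{\sigma_tB_i^{-1}}\Big(\sum_{s<t}\alpha_{t,s}v_{s,i}+\sigma_tx_t\Big),\qquad i=1,2.
\]
We call the scheme \emph{aggregated} if its choices depend on the multipliers only through the sums $v_{s,1}+v_{s,2}$. This describes a coordinator who sends the same message to all agents and receives the sum of their answers. Averaging of local proximal points, as in \cite{FedProx}, has depth one.

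\begin{corollary}\label{cor:sum}
For every deterministic aggregated scheme for \eqref{eq:sum} in $\ell^2$ with depth $K$ and $N$ evaluations, there are maximally monotone operators $B_1,B_2$ such that $\Mcal$ has a zero of norm at most $1$ and $\res(x_{N+1})>\varepsilon_{N,K}$.
\end{corollary}

\begin{proof}
Run the scheme on the problem of Theorem \ref{thm:lower}, reporting $2f_t$ as the sum whenever $v_t=(f_t,p_t)$. The theorem provides $e_1,\dots,e_n$ and a run $x_1,\dots,x_{N+1}$ whose output has residual greater than $\varepsilon_{N,K}$.

Identify $\Pcal$ isometrically with a subspace of $\ell^2$ orthogonal to these finitely many vectors, and write $\ell^2=\Hcal_0\times\Pcal$. Let $B_1$ be the operator $B$ of Theorem \ref{thm:lower}, constructed over $\Hcal_0$ with the same $e_j$. Its graph is contained in that of the original operator. So it gives the same run, and the residual of the output is not smaller.

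Let $\Theta(x,p)=(x,-p)$ and $B_2=\Theta B_1\Theta$. By induction, the scheme applied to \eqref{eq:sum} chooses the same points $x_t\in\Hcal_0$, computes $v_{t,1}=v_t$ and $v_{t,2}=\Theta v_t$, and observes $2f_t$. If $(x^*,v^*)$ is the zero found in the proof of Theorem \ref{thm:lower}, then $(x^*,v^*,\Theta v^*)$ is a zero for \eqref{eq:sum} of norm at most $1$.

Finally, a residual vector for \eqref{eq:sum} at $x_{N+1}$ has the form
\[
(v+v',\ r-x_{N+1},\ r'-x_{N+1}),\qquad r\in B_1^{-1}v,\quad r'\in B_2^{-1}v'.
\]
The components $f,f'$ of $v,v'$ in $\Hcal_0$ both lie in $-E\Rbb^n_+$, so $\|v+v'\|\ge\|f+f'\|\ge\|f\|$. The residual vector is thus at least as long as $(f,r-x_{N+1})$, which is a residual vector for the problem of Theorem \ref{thm:lower}.
\end{proof}

\section{A nested penalty scheme}\label{sec:upper}

We now show that the lower bound must decay at least exponentially in $K$. The scheme combines known devices: the proximal point algorithm with relative errors \cite{Rockafellar}, recursive regularization \cite{AllenZhu}, and recomputation from checkpoints in the spirit of \cite{Bennett}. After several short proximal steps, it discards their multipliers and recovers the last one by a single long step.

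Consider regularized operators $\Ncal=\Mcal+\mu\Id-c$ with $\mu\ge0$ and $c=(c_x,c_v)$. For $\lambda\ge1$ and $z=(z_x,z_v)$, put
\[
V_{\Ncal,\lambda,z}(x)=J_{\sigma B^{-1}}\Big(\frac{z_v+\lambda c_v}{1+\lambda\mu}+\sigma Lx\Big),\qquad\sigma=\frac\lambda{1+\lambda\mu}.
\]
Then $(x,v)=J_{\lambda\Ncal}z$ if and only if $v=V_{\Ncal,\lambda,z}(x)$ and $0\in\hat Ax+Gx$, where
\begin{equation}\label{eq:penalized}
\hat A=\lambda A+(1+\lambda\mu)\Id-z_x-\lambda c_x,\qquad G=\lambda D+\lambda L^*V_{\Ncal,\lambda,z}.
\end{equation}
The operator $\hat A$ is $1$-strongly monotone, and $G$ is monotone and $\lambda^2$-Lipschitz continuous.

Fix $g\ge2$. Let $\theta=1/(2\sqrt{g+2})$, and let $r$ be the least integer with
\[
2g\left(1-\tfrac1{g+2}\right)^{(r-1)/2}\le\theta.
\]
Thus $r=O(g\log g)$. We call $x$ \emph{accurate for $(\Ncal,\lambda,z)$} if it is the primal component of $J_{\lambda\Ncal}(z+e)$ for some $e$ with $\|e\|\le\theta\|z-J_{\lambda\Ncal}z\|$. Let $\lambda_0\ge1$ and $\lambda_j=g^j\lambda_0$.

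\begin{tcolorbox}[colback=white]
\textbf{Algorithm 2}: the procedure $\mathsf S_j(\Ncal,z)$.

\smallskip
If $j=0$, apply the iteration of Lemma \ref{lem:tseng} to \eqref{eq:penalized} with $\lambda=\lambda_0$, starting at $z_x$. Return the first $y_i$ with $4\lambda_0^2\,(1-3/(8\lambda_0^2))^{i/2}\le\theta$.

\smallskip
If $j\ge1$, set $\Ncal'=\Ncal+(\Id-z)/\lambda_j$ and $z_0=z$. For $i=1,\dots,r$, set
\[
x_i=\mathsf S_{j-1}(\Ncal',z_{i-1}),\qquad z_i=\left(x_i,\ V_{\Ncal',\lambda_{j-1},z_{i-1}}(x_i)\right).
\]
Return $x_r$.
\end{tcolorbox}

\begin{lemma}\label{lem:accurate}
The point $\mathsf S_j(\Ncal,z)$ is accurate for $(\Ncal,\lambda_j,z)$.
\end{lemma}

\begin{proof}
For $j=0$, take $e=(w_i,0)$ with $w_i$ as in Lemma \ref{lem:tseng}.

Let $j\ge1$ and assume the claim for $j-1$. The zero of $\Ncal'$ is $z^*=J_{\lambda_j\Ncal}z$. Write $J=J_{\lambda_{j-1}\Ncal'}$. Each $x_i$ is the primal component of some $y_i=J(z_{i-1}+e^i)$ with $\|e^i\|\le\theta\|z_{i-1}-Jz_{i-1}\|$. The dual component of $y_i$ is $V_{\Ncal',\lambda_{j-1},z_{i-1}+e^i}(x_i)$. Hence $\|z_i-y_i\|\le\|e^i\|$, and
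\[
\|z_i-z^*\|\le\|Jz_{i-1}-z^*\|+2\theta\|z_{i-1}-Jz_{i-1}\|.
\]
Since $\lambda_{j-1}\Ncal'$ is $(1/g)$-strongly monotone,
\[
\left(1+\tfrac2g\right)\|Jz_{i-1}-z^*\|^2+\|z_{i-1}-Jz_{i-1}\|^2\le\|z_{i-1}-z^*\|^2.
\]
The Cauchy--Schwarz inequality now gives
\[
\|z_i-z^*\|^2\le\left(\tfrac g{g+2}+4\theta^2\right)\|z_{i-1}-z^*\|^2=\left(1-\tfrac1{g+2}\right)\|z_{i-1}-z^*\|^2.
\]
Put $e=g(\Id-J)(z_{r-1}+e^r)$. Then $e\in\lambda_j\Ncal'y_r$, which means that $y_r=J_{\lambda_j\Ncal}(z+e)$. By the choice of $r$,
\[
\|e\|\le g(1+\theta)\|z_{r-1}-Jz_{r-1}\|\le2g\|z_{r-1}-z^*\|\le\theta\|z-z^*\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that, for all $K\ge1$ and $\varepsilon\in(0,1)$, a deterministic scheme of depth $K$ solves Problem 1 with at most
\[
C_\eta\left(e^{-c_\eta K}\varepsilon^{-2}+\varepsilon^{-1-\eta}\right)\log(3/\varepsilon)
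\]
evaluations.
\end{theorem}

\begin{proof}
Choose $g$ so large that $r\le g^{1+\eta}$. Put
\[
\tau=2/\varepsilon,\qquad j=\min\left\{\lfloor(K-1)/r\rfloor,\ \lfloor\log_g\tau\rfloor\right\},\qquad\lambda_0=\tau g^{-j},
\]
and return $x=\mathsf S_j(\Mcal,0)$. By Lemma \ref{lem:accurate}, $x$ is the primal component of $y=J_{\tau\Mcal}e$, where $\|e\|\le\theta\|J_{\tau\Mcal}0\|$. The map $\Id-J_{\tau\Mcal}$ is nonexpansive and vanishes at a point of norm at most $1$. Hence $\|J_{\tau\Mcal}0\|\le1$, and $(e-y)/\tau\in\Mcal y$ has norm at most $2/\tau=\varepsilon$.

In every call, $z_v$ and $c_v$ are nonnegative combinations of earlier multipliers. So the scheme has the form of Algorithm 1. The multipliers computed inside a call are not used after that call returns. By induction on $j$, if the multipliers in $z_v$ and $c_v$ have depth at most $l$, then those computed by $\mathsf S_j$ have depth at most $l+1+jr$. The depth of the scheme is therefore at most $1+jr\le K$.

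The number of evaluations is $O(r^j\lambda_0^2\log(2\lambda_0))$, with a constant depending only on $g$. Moreover $r^j\lambda_0^2\le\tau^2g^{-(1-\eta)j}$. The two possible values of $j$ give the two terms of the bound.
\end{proof}

\begin{remark}\label{rem:unbounded}\
\begin{enumerate}
\item Theorem \ref{thm:upper} does not use the unlimited primal computation that Algorithm 1 permits. Each evaluation comes with a bounded number of calls to $D$, $L$, $L^*$ and a resolvent of $A$.
\item With no bound on the depth, one can apply Lemma \ref{lem:tseng} directly in the product space. Start at $0$, with the operators $\Id+\tau(A\times B^{-1})$ and $(x,v)\mapsto\tau(Dx+L^*v,-Lx)$. This gives an accurate point for $(\Mcal,\tau,0)$ after $O(\tau\log\tau)$ evaluations, and so solves Problem 1 with $O(\varepsilon^{-1}\log(3/\varepsilon))$ of them.
\end{enumerate}
\end{remark}

\section{Convex minimization problem}\label{sec:convex}

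Suppose that $A$ and $B$ are subdifferentials and that $D$ is the gradient of a convex function. Then the operator $G$ in \eqref{eq:penalized} is also such a gradient. For $\Ncal=\Mcal$, $z=0$ and $\lambda=\tau=2/\varepsilon$, the inclusion $0\in\hat Ax+Gx$ is a strongly convex minimization problem with condition number $\tau^2$. The accelerated proximal gradient method \cite{Nesterov13}, followed by one step of Lemma \ref{lem:tseng}, finds an accurate point with $O(\tau\log\tau)$ evaluations of depth one. This is the smoothing method of \cite{Nesterov05}.

So in convex minimization one may penalize every composite term at a logarithmic cost. By Theorem \ref{thm:lower}, no scheme of the form of Algorithm 1 with bounded depth can do the same for general monotone inclusions.

\begin{remark}
Three questions are not settled here.
\begin{enumerate}
\item The proof of Lemma \ref{lem:step} uses $c^k\ge0$. We do not know whether Theorem \ref{thm:lower} holds for $K\ge2$ when the coefficients $\alpha_{t,s}$ may be negative.
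\item The hard operator is a general maximally monotone operator. We make no claim about the smaller class of operators arising from convex--concave minimax problems.
\item The bounds in \eqref{eq:main} determine the critical depth only up to a factor $\log\log\varepsilon^{-1}$.
\end{enumerate}
\end{remark}

\end{document}
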